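\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{Assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\h}{\mathsf h}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\Tr}{Tr}

\title[How many edge eigenvalues are universal?]{How many edge eigenvalues of a 1d random Schr\"odinger operator with vanishing potential are universal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

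\begin{document}

\begin{abstract}
Let $H_n$ be the discrete Schr\"odinger operator on $\{1,\dots,n\}$ with potential $\sigma n^{-3/2}a_\ell$, where the $a_\ell$ are i.i.d.\ with mean $0$ and variance $1$. Han proved that any fixed number of top eigenvalues, rescaled by $n^2$, converge in law to the lowest eigenvalues of $-\frac{d^2}{dx^2}+\sigma b'$ on $[0,1]$. We determine how many eigenvalues this universality can cover.

Suppose that the first nonzero cumulant after the variance has order $p$, and that $\E a_1^{4p}<\infty$. Center each eigenvalue at its value for zero potential. We show that the top $K$ eigenvalues can be coupled to their continuum counterparts with $\ell^2$ error tending to $0$ in probability if and only if $K=o(n^{(p-2)/(p-1)})$. At the critical order we compute the optimal error exactly. The law need not be smooth: the threshold is $n^{1/2}$ for skewed laws and $n^{2/3}$ for random signs.

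If $a_1$ is a function of a Gaussian variable with bounded first and second derivatives, as for the uniform law, then the same threshold holds in total variation, and the distance in the critical window converges to an explicit error function.
\end{abstract}

\maketitle

\section{Introduction}

Fix $\sigma>0$, and let $H_n$ be the random Schr\"odinger operator
\begin{equation}\label{Hn}
(H_n\psi)_\ell=\psi_{\ell-1}+\psi_{\ell+1}+\frac{\sigma a_\ell}{n^{3/2}}\psi_\ell,\qquad 1\le\ell\le n,\qquad \psi_0=\psi_{n+1}=0 .
\end{equation}
We make the following hypothesis on the potential.

\begin{Assumption}\label{ass}
The $a_\ell$ are i.i.d.\ with mean $0$ and variance $1$. For some integer $p\ge3$ we have $\E a_1^{4p}<\infty$, and the cumulants of $a_1$ satisfy $\kappa_j=0$ for $3\le j<p$ and $\kappa_p\ne0$.
\end{Assumption}

Every non-Gaussian law with mean $0$, variance $1$ and an exponential moment satisfies this for exactly one $p$. The Gaussian law is not considered here.

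Let $\lambda_1>\dots>\lambda_n$ be the eigenvalues of $H_n$. Let $\Lambda_1<\Lambda_2<\cdots$ be the Dirichlet eigenvalues of
\[
\mathcal G_\sigma=-\frac{d^2}{dx^2}+\sigma b'_x\quad\text{on }[0,1],
\]
where $b$ is a standard Brownian motion. This operator was constructed in \cite{FN}; see \cite{DL} for its localization properties on long intervals.

In the bulk of the spectrum, a universal limit appears for potentials of size $n^{-1/2}$ \cite{KVV}. Han \cite{Han} found that at the edge the corresponding size is $n^{-3/2}$. His Theorem~1.8 states that, for each fixed $K$, the vector $(n^2(2-\lambda_k))_{k\le K}$ converges in law to $(\Lambda_k)_{k\le K}$, whatever the law of the potential. He also proved convergence of the sums $\sum_ke^{-Tn^2(2-\lambda_k)/2}$. The two proofs adapt the methods of \cite{RRV} and \cite{GS}, and further semigroup limits of tridiagonal matrices are obtained in \cite{GL}.

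These limits are governed by finitely many eigenvalues, up to an arbitrarily small error. They do not tell us how far into the spectrum $\mathcal G_\sigma$ remains a valid description, or where the law of the potential becomes visible again. We know of no earlier answer to these questions for \eqref{Hn}. We show that universality breaks down at an index of order $n^{(p-2)/(p-1)}$, and we describe the breakdown with exact constants.

\subsection{The optimal coupling}

Put $N=n+1$. We center both spectra at their values for $\sigma=0$:
\[
\xi_k=n^2\Big(2\cos\frac{\pi k}{N}-\lambda_k\Big),\qquad \Xi_k=\Lambda_k-\pi^2k^2 .
\]
Let $K=K_n\in\{1,\dots,n\}$ satisfy
\begin{equation}\label{tau}
K/n^{(p-2)/(p-1)}\longrightarrow\tau\in[0,\infty],
\end{equation}
and define $s\in[0,\infty]$ by
\begin{equation}\label{s}
s^2=\frac{\kappa_p^2\,\tau^{p-1}}{p!}\int_{\R}\Big(\frac{\sin\pi x}{\pi x}\Big)^pdx .
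\end{equation}
The integral is positive. It equals $3/4$ for $p=3$ and $2/3$ for $p=4$. A \emph{coupling} means, for each $n$, a joint realization of $(a_\ell)$ and $b$. Its error is
\[
\Delta_n=\Big(\sum_{k=1}^K(\xi_k-\Xi_k)^2\Big)^{1/2}.
\]

\begin{theorem}\label{main}
Suppose that Assumption \ref{ass} and \eqref{tau} hold.
\begin{enumerate}
\item Under any coupling, every subsequential limit in law $\Delta_\infty\in[0,\infty]$ of $\Delta_n$ satisfies
\[
\E\Delta_\infty\ge\frac{\sigma s}{\sqrt{2p}} .
\]
If $\tau=\infty$, then $\Delta_n\to\infty$ in probability. Both statements remain true if arbitrary constants $\beta_{n,k}$ are subtracted from the $\xi_k$.
\item If $\tau<\infty$, there is a coupling for which $\Delta_n\to\sigma s/\sqrt{2p}$ in probability.
\end{enumerate}
In particular, for an arbitrary sequence $K$, a coupling with $\Delta_n\to0$ in probability exists if and only if $K=o(n^{(p-2)/(p-1)})$.
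\end{theorem}

Thus the first $o(\sqrt n)$ eigenvalues are universal for all laws in Assumption \ref{ass}, and a nonzero third moment rules out anything more. For such a law and $K\sim\tau\sqrt n$, the optimal error is $\sigma|\kappa_3|\tau/(4\sqrt3)$. For random signs $\pm1$ and $K\sim\tau n^{2/3}$, it is $\sigma\tau^{3/2}/(6\sqrt2)$.

\begin{remark}\label{raw}
The centering is needed to reach these thresholds. In the normalization of \cite{Han}, a coupling with $\sum_{k\le K}(n^2(2-\lambda_k)-\Lambda_k)^2\to0$ in probability exists if and only if $K=o(n^{2/5})$. This obstruction is deterministic; see Section \ref{sec:raw}.
\end{remark}

\subsection{Total variation}

For an atomic law, $(\xi_k)_{k\le K}$ and $(\Xi_k)_{k\le K}$ are mutually singular. A statement in total variation therefore needs some smoothness. We use the class of laws from \cite{Ch}.

\begin{theorem}\label{tv}
Suppose that Assumption \ref{ass} and \eqref{tau} hold. Suppose also that $a_1$ has the law of $g(z)$, where $z$ is standard Gaussian and $g\in C^2(\R)$ has bounded first and second derivatives. Then
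\[
\TV\big((\xi_k)_{k\le K},(\Xi_k)_{k\le K}\big)\longrightarrow\erf\big(s/\sqrt8\big).
\]
In particular the limit is $0$ for $\tau=0$ and $1$ for $\tau=\infty$.
\end{theorem}

For the uniform law on $[-\sqrt3,\sqrt3]$ and $K\sim\tau n^{2/3}$, the limit is $\erf(\tau^{3/2}/(10\sqrt2))$.

\subsection{Related work}

Thresholds for the dimension in which a limit theorem remains valid are known for entries of Haar matrices \cite{Ji} and for Wishart matrices \cite{BDER,BG}. In the Wishart case a cubic statistic detects the transition, and the critical window is also described by an error function \cite{RR}.

To first order, our eigenvalues are Fourier coefficients of the potential. For $K$ such coefficients, the high-dimensional central limit theorems \cite[Theorem 3]{BG} and \cite[Theorem 11]{Bo} apply when $K=o(n^{1/3})$, and they do not improve when cumulants vanish. Fathi \cite{Fa} obtains faster rates from moment matching for i.i.d.\ vectors that satisfy a Poincar\'e inequality. Our theorem must also cover lattice laws, in dimensions far above $\sqrt n$.

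Several ideas are borrowed. Comparison with a moment-matched law that has a Gaussian component comes from random matrix theory \cite{TV,EYY}. Our way of carrying that component along the lattice resembles noise shaping in quantization \cite{DD}. The computation of the score is in the spirit of \cite{Bo,Fa}. Viewing the Dirichlet spectrum as an analytic, nearly linear function of the potential follows \cite{PT}. Passing from convergence of smooth functionals to convergence in total variation follows the approach of \cite{DLS}.

\section{Proof sketch}

Let $c_m$ be the cosine coefficients of the potential. Perturbation theory gives $\xi_k=\sigma(c_{2k}-c_0)+R_k$, where the remainders are square summable uniformly in $n$ (Section \ref{sec:four}). So the main question is how close the projection of $(a_\ell)$ onto $K$ low frequencies is to a Gaussian vector. Heuristically this projection records $K$ block averages of $n/K$ variables each. One average has relative entropy of order $(K/n)^{p-2}$, so the total is of order $K^{p-1}/n^{p-2}$. This explains \eqref{tau}.

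For a lattice law, one cannot make this rigorous by smoothing each block separately. That adds a squared error of order $K^2/n$, which is too large when $K\gg\sqrt n$. Instead we add Gaussian noise on one short interval and replace the potential from left to right by one with a Gaussian component. Low frequencies are locally polynomial, so the part already replaced smooths the next replacement (Section \ref{sec:gauss}).

For the new potential, we show that the log-likelihood ratio is asymptotically an explicit polynomial $Z-s^2/2$ of degree $p$ (Section \ref{sec:lan}). Testing with $Z$ gives the lower bound in Theorem \ref{main}, and the Ornstein--Uhlenbeck flow gives the matching coupling (Section \ref{sec:coup}). For Theorem \ref{tv}, we also have to control the nonlinear remainder in total variation (Section \ref{sec:tv}).

Throughout, $|\cdot|$ is the Euclidean norm, $\gamma$ is the standard Gaussian measure, and $o_P(1)$ denotes a term tending to $0$ in probability. Constants $C$ do not depend on $n$.

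\section{Eigenvalues and Fourier coefficients}\label{sec:four}

\subsection{Linearization}

Add one more independent copy $a_0$, which does not enter $H_n$, and write $a=(a_0,\dots,a_n)\in\R^N$. For $m\ge0$ and $x\in\R^N$ put
\[
f_m=N^{-1/2}\Big(\cos\frac{\pi m\ell}N\Big)_{0\le\ell<N},\qquad c_m(x)=f_m\cdot x,\qquad c_m^\infty=-\int_0^1\cos(\pi my)\,db_y .
\]
The $c_m^\infty$ are independent Gaussians, with variance $1$ for $m=0$ and $1/2$ otherwise.

Let $\mathcal B$ be the separable Banach space of real sequences with $c_m=o(m^{1/5})$, normed by $\|c\|=\sup_m(1+m)^{-1/5}|c_m|$. Note that $\|c(x)\|\le|x|$. The sixth moments of $c_m(a)$ and $c_m^\infty$ are uniformly bounded. Hence both $c=c(a)$ and $c=c^\infty$ satisfy
\begin{equation}\label{tail}
\PP\Big(\sup_{m>L}(1+m)^{-1/5}|c_m|>t\Big)\le Ct^{-6}L^{-1/5}.
\end{equation}
With the central limit theorem, this gives $c(a)\Rightarrow c^\infty$ in $\mathcal B$.

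For $c\in\mathcal B$ put $V(c)_{jk}=c_{j+k}-c_{|j-k|}$. Define the $n\times n$ matrix
\[
A_n(c)=\diag(\omega_{n,k})+\sigma_nV(c),\qquad \omega_{n,k}=4n^2\sin^2\frac{\pi k}{2N},\qquad\sigma_n=\sigma\sqrt{n/N}.
\]
For $n=\infty$ take $\omega_{\infty,k}=\pi^2k^2$ and $\sigma_\infty=\sigma$, and read the sum as a form sum. In the sine bases, $n^2(2-H_n)$ is $A_n(c(a))$ and $\mathcal G_\sigma$ is $A_\infty(c^\infty)$.

Let $\mu_{n,k}(c)$ be the $k$-th smallest eigenvalue of $A_n(c)$, and set
\[
R_{n,k}(c)=\mu_{n,k}(c)-\omega_{n,k}-\sigma(c_{2k}-c_0)\quad(k\le n/2),\qquad R_{n,k}=0\quad(k>n/2).
\]
For $k\le n/2$ we then have
\begin{equation}\label{lin}
\begin{aligned}
\xi_k&=\sigma\big(c_{2k}(a)-c_0(a)\big)+R_{n,k}(c(a)),\\
\Xi_k&=\sigma(c^\infty_{2k}-c^\infty_0)+R_{\infty,k}(c^\infty).
\end{aligned}
\end{equation}
Write $R_n=(R_{n,k})_{k\ge1}$ and $\epsilon_k=k^{-3/5}\log(2k)$. The sequence $(\epsilon_k)$ is square summable. The next lemma is deterministic and is proved in Appendix \ref{app:pert}.

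\begin{lemma}\label{pert}
\begin{enumerate}
\item On each bounded subset of $\mathcal B$ we have $|R_{n,k}|\le C\epsilon_k$ for all $n\le\infty$ and all $k$. On such a set $R_n\to R_\infty$ uniformly in $\ell^2$, and $R_\infty$ is uniformly continuous with values in $\ell^2$.
\item Each $c^*\in\mathcal B$ is the center of a complex ball to which all $R_{n,k}$, for $n$ large or infinite, extend holomorphically with $|R_{n,k}|\le C\epsilon_k$. On a smaller real ball, $\|DR_{n,k}\|+\|D^2R_{n,k}\|\le C\epsilon_k$ and $\sum_k\|DR_{n,k}-DR_{\infty,k}\|^2\to0$ uniformly.
\end{enumerate}
\end{lemma}

\subsection{Two spaces of low frequencies}

Unless stated otherwise, we now assume $0<\tau<\infty$. The extreme cases will follow by monotonicity in $K$. Put
\[
\delta=K/N,\qquad L=\lfloor\sqrt K\rfloor,\qquad\text{so that }N\delta^{p-1}\to\tau^{p-1}.
\]
The trapezoid rule gives, for $0\le m,m'<N$,
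\begin{equation}\label{gram}
f_m\cdot f_{m'}=\E[c_m^\infty c_{m'}^\infty]+N^{-1}1_{\{m+m'\text{ odd}\}} .
\end{equation}
Let $\mathcal M=\{0,1,\dots,2L\}\cup\{0,2,\dots,2K\}$, and define
\[
E^+=\operatorname{span}\{f_m:m\in\mathcal M\},\qquad
E^-=\Big\{\sum_{L<k\le K}t_kf_{2k}:\ \sum_kt_k=0\Big\}.
\]
Then $E^-\subset E^+\subset\mathcal T:=\operatorname{span}\{f_m:m\le2K\}$. By \eqref{gram}, $E^-$ is orthogonal to $f_0,\dots,f_{2L}$.

If $z$ is standard Gaussian in $\R^N$, then the covariance matrices of $(c_m(z))_{m\in\mathcal M}$ and $(c^\infty_m)_{m\in\mathcal M}$ differ by $O(\delta)$ in Hilbert--Schmidt norm. The formula for the relative entropy of two Gaussians gives
\begin{equation}\label{gg}
\TV\big((c_m(z))_{m\in\mathcal M},(c^\infty_m)_{m\in\mathcal M}\big)\to0 .
\end{equation}

Given a subspace $E\subset\mathcal T$ of dimension $d$, let $U$ be an $N\times d$ matrix whose columns form an orthonormal basis of $E$. Denote its rows by $U_\ell\in\R^d$, and put $P=UU^T$. We often use
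\begin{equation}\label{frame}
\sum_\ell U_\ell U_\ell^T=\Id,\qquad\Big|\sum_\ell x_\ell U_\ell\Big|\le|x| .
\end{equation}
By \eqref{gram}, a unit vector of $\mathcal T$ equals $\sum_{m\le2K}t_mf_m$ with $|t|\le C$. Hence $U_\ell$ extends to a smooth function of a real variable $\ell$, with
\begin{equation}\label{smooth}
|\partial_\ell^jU_\ell|\le C_j\delta^{j+1/2},\qquad j\ge0 .
\end{equation}
The constant in \eqref{s} comes from the following computation, done in Appendix \ref{app:sum}.

\begin{lemma}\label{sum}
For $E=E^\pm$ we have $\frac{\kappa_p^2}{p!}\sum_{i,j}P_{ij}^p\to s^2$.
\end{lemma}

In Sections \ref{sec:gauss} and \ref{sec:lan}, $E$ is either $E^+$ or $E^-$.

\section{Creating a Gaussian component}\label{sec:gauss}

Let $I$ be an interval of $\nu\ge6p$ integers, and let $Q$ be a polynomial of degree less than $6p$. Rescaling $I$ to unit length and using equivalence of norms, we get
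\begin{equation}\label{extra}
Q(\ell)^2\le\frac{C}\nu\sum_{i\in I}Q(i)^2\qquad\text{whenever }\operatorname{dist}(\ell,I)\le\nu,
\end{equation}
where $C$ depends only on $p$. For an interval $B$, let $\Pi$ be the orthogonal projection of $\R^B$ onto these polynomials. Write $\pi_\ell$, $\ell\in B$, for its columns.

\begin{lemma}\label{block}
If $|B|$ is large enough, there is a bounded random vector $\eta_B\in\R^B$ with mean $0$ and covariance $\frac12\Id$ whose $j$-th cumulant tensor is $\kappa_j\sum_{\ell\in B}\pi_\ell^{\otimes j}$ for $3\le j<4p$.
\end{lemma}

\begin{proof}
Use orthonormal coordinates on the range of $\Pi$, which has dimension $6p$. By \eqref{extra}, $|\pi_\ell|^2\le C/|B|$, so the prescribed tensors are $O(|B|^{-1/2})$. The prescribed moments of order less than $4p$ therefore tend to those of $N(0,\frac12\Id)$ as $|B|\to\infty$.

The Gaussian moments are realized by the product Gauss--Hermite rule with $4p$ nodes per coordinate, whose weights are positive. No nonzero polynomial of degree less than $4p$ vanishes on this grid. So the linear map from weights to moments is onto, and all nearby moments are realized by positive weights as well. On the kernel of $\Pi$, take independent coordinates distributed according to the one-dimensional rule.
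\end{proof}

Fix such a length $\nu_0$, and partition $\{0,\dots,n\}$ into blocks of length $\nu_0$ or $\nu_0+1$. Let $\eta\in\R^N$ have independent blocks $\eta_B$, and put
\[
a'=\eta+G/\sqrt2,
\]
where $G$ is an independent standard Gaussian vector. On each block, $\Pi a'_B$ and $\Pi a_B$ have the same moments of order less than $4p$.

Now let $\nu=\lceil\delta^{-1/2}\rceil$ and $I_0=\{0,\dots,\nu-1\}$. With further independent standard Gaussian vectors $G'\in\R^{I_0}$ and $G''\in\R^d$, put
\begin{equation}\label{seed}
S=\sum_{\ell\in I_0}G'_\ell U_\ell+N^{-1}G'' .
\end{equation}
Then $\E|S|^2\le C\nu\delta+dN^{-2}\to0$.

\begin{proposition}\label{replace}
We have $\TV(U^Ta+S,\,U^Ta')\to0$.
\end{proposition}

\begin{proof}
Starting from $U^Ta+S$, we replace $a_B$ by $a'_B$ one block at a time, from left to right. Fix a block $B$ and a measurable $\varphi$ with $|\varphi|\le1$. Let $X$ be the sum of all terms that do not come from $B$ at this step, including $S$. For $x\in\R^B$ define
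\[
\Psi(x)=\E\,\varphi\Big(X+\sum_{\ell\in B}x_\ell U_\ell\Big).
\]

If at least $\nu$ sites precede $B$, let $I$ consist of the last $\nu$ of them; these sites have already been replaced. Otherwise let $I=I_0$. In both cases $X$ has an independent Gaussian summand
\[
2^{-1/2}\sum_{i\in I}\tilde G_iU_i+N^{-1}G'',
\]
with $\tilde G$ standard, and every site of $B$ is within distance $\nu$ of $I$.

By \eqref{extra} and duality, for each $\ell\in B$ there is $t_\ell\in\R^I$ with $|t_\ell|^2\le C/\nu$ such that $Q(\ell)=\sum_{i\in I}t_\ell(i)Q(i)$ for all $Q$ of degree less than $6p$. Taylor's formula and \eqref{smooth} give
\[
\Big|U_\ell-\sum_{i\in I}t_\ell(i)U_i\Big|\le C(\nu\delta)^{6p}\le CN^{-3}.
\]
So adding $U_\ell$ to $X$ amounts to translating $(\tilde G,G'')$ by a vector of length at most $C(\nu^{-1/2}+N^{-2})$. By Gaussian integration by parts, all derivatives of $\Psi$ of order $4p$ are bounded by $C\nu^{-2p}\le C\delta^p$. Since the moments match, Taylor's formula yields
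\[
|\E\Psi(\Pi a_B)-\E\Psi(\Pi a'_B)|\le C\delta^p .
\]

Polynomial approximation on $B$ also gives
\begin{equation}\label{proj}
\Big|\sum_{\ell\in B}(x-\Pi x)_\ell U_\ell\Big|\le CN^{-3}|x| .
\end{equation}
Translating $G''$, we deduce $|\Psi(x)-\Psi(\Pi x)|\le CN^{-2}|x|$. Summing over the blocks,
\[
\TV(U^Ta+S,\,U^Ta'+S)\le CN(\delta^p+N^{-2})\to0 .
\]
Finally, $U^Ta'$ has an independent $N(0,\frac12\Id)$ summand. Hence $\TV(U^Ta'+S,U^Ta')\le C\,\E|S|\to0$.
\end{proof}

\section{The likelihood ratio}\label{sec:lan}

For $u,y\in\R^d$ define $\h_k$ by
\[
\exp(u\cdot y-|u|^2/2)=\sum_{k\ge0}\h_k(u;y)/k! ,
\]
where $\h_k$ is homogeneous of degree $k$ in $u$. Thus $\h_k(u;y)=|u|^k\mathrm{He}_k(u\cdot y/|u|)$, with $\mathrm{He}_k$ the Hermite polynomial. For standard Gaussian $G$ we have $\E[\h_k(u;G)\h_k(u';G)]=k!(u\cdot u')^k$. Put
\[
Z(y)=\frac{\kappa_p}{p!}\sum_\ell\h_p(U_\ell;y),\qquad\text{so that}\qquad
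\nabla Z(y)=\frac{\kappa_p}{(p-1)!}\sum_\ell U_\ell\,\h_{p-1}(U_\ell;y).
\]

\begin{lemma}\label{Z}
Let $G$ be standard Gaussian in $\R^d$.
\begin{enumerate}
\item $Z(G)\Rightarrow N(0,s^2)$, and $|\nabla Z(G)|^2\to ps^2$ in $L^2$.
\item For fixed $M$, $\sup_{|u|\le M}|Z(G+u)-Z(G)-\nabla Z(G)\cdot u|=o_P(1)$.
\item If $y=y_n$ is deterministic and bounded, then $\nabla Z(G)\cdot y=o_P(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P^{\circ j}$ be the entrywise power of $P$. Since $P_{\ell\ell}\le C\delta$, Schur's inequality gives $\|P^{\circ j}\|\le C\delta^{j-1}$. Also $\Tr P^{\circ j}\le CN\delta^j$.

The variable $Z(G)$ lies in the $p$-th Wiener chaos, and its variance tends to $s^2$ by Lemma \ref{sum}. For $1\le j<p$, the $j$-th contraction of the kernel $\sum_\ell U_\ell^{\otimes p}$ with itself has squared norm
\[
\Tr\big[(P^{\circ j}P^{\circ(p-j)})^2\big]\le\Tr(P^{\circ j})\,\|P^{\circ j}\|\,\|P^{\circ(p-j)}\|^2\le CN\delta^{2p-3}\to0 .
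\]
By the fourth moment theorem \cite[Theorem 5.2.7]{NP}, vanishing of these contractions implies both assertions in (1).

For $2\le j\le p$, \eqref{frame} and \eqref{smooth} give
\[
|D^jZ(G)[u,\dots,u]|\le C\delta^{(p-2)/2}|u|^j\max_{\ell:U_\ell\ne0}\big|\mathrm{He}_{p-j}(U_\ell\cdot G/|U_\ell|)\big| .
\]
The maximum is at most $C(\log N)^{p/2}$ with probability tending to $1$. This proves (2). For (3), note that
\[
\E(\nabla Z(G)\cdot y)^2=C\,(Uy)^TP^{\circ(p-1)}(Uy)\le C\delta^{p-2}|y|^2 .\qedhere
\]
\end{proof}

\begin{proposition}\label{lan}
Let $Y=U^Ta'$, and let $\mathcal L$ be its density with respect to $\gamma$.
\begin{enumerate}
\item Under $\gamma$, the densities $\mathcal L$ are uniformly integrable, and $\log\mathcal L=Z-s^2/2+o_P(1)$. Consequently $Z(Y)\Rightarrow N(s^2,s^2)$ and $\TV(Y,\gamma)\to\erf(s/\sqrt8)$.
\item The quadratic Wasserstein distance satisfies $\limsup W_2(Y,\gamma)^2\le s^2/p$.
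\end{enumerate}
\end{proposition}

\begin{proof}
Run the Ornstein--Uhlenbeck flow from $Y$ for a time $t\ge0$. With $\rho=e^{-t}$ and $v^2=1-\rho^2/2\in[\frac12,1]$, the result has the law of
\[
Y_t=\rho\sum_BU_B^T\eta_B+vG .
\]
Here $U_B$ consists of the rows of $U$ indexed by $B$, and $G$ is standard Gaussian in $\R^d$. Let $f$ be the Lebesgue density of $Y_t$, and let $\mathcal L_t$ be its density with respect to $\gamma$. Write $\mathcal I_t=\E|\nabla\log\mathcal L_t(Y_t)|^2$.

For unit vectors $e$, every moment of $e\cdot Y_t$ is bounded uniformly in $e$, $t$ and $n$. Gaussian integration by parts gives
\begin{equation}\label{der}
\frac{(-\partial_u)^kf}{f}(Y_t)=\E\big[\h_k(u/v;G)\mid Y_t\big].
\end{equation}
The $L^4$ norm of \eqref{der} is therefore at most $C_k|u|^k$.

\smallskip\noindent\emph{Step 1: the score.}
Let $F$ be a smooth compactly supported vector field. Integrating by parts first against $f$ and then in $G$, and using \eqref{frame}, we get
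\begin{align*}
\E[F\cdot\nabla\log\mathcal L_t](Y_t)&=\E[Y_t\cdot F(Y_t)-\dv F(Y_t)]\\
&=\rho\sum_B\E\big[\eta_B\cdot\psi_B(\eta_B)-\tfrac12\dv\psi_B(\eta_B)\big].
\end{align*}
Here, for deterministic $x\in\R^B$,
\[
\psi_B(x)=\E\,U_BF\big(Y_t+\rho U_B^T(x-\eta_B)\big).
\]
By the Cameron--Martin formula, $\psi_B(x)=\E[U_BF(Y_t)\,\mathcal E_B(x)]$, where
\[
\mathcal E_B(x)=\sum_{k\ge0}\frac1{k!}\h_k\big(\rho v^{-1}U_B^T(x-\eta_B);G\big).
\]
For a scalar function $\phi$ on $\R^B$, let $\mathcal S\phi=\int(x\phi(x)-\frac12\nabla\phi(x))\,\PP(\eta_B\in dx)$. We have shown that
\[
\nabla\log\mathcal L_t(Y_t)=\rho\sum_BU_B^T\,\E[\mathcal S\mathcal E_B\mid Y_t].
\]

If $\phi$ is a polynomial of degree at most $p-1$, then the moment--cumulant recursion and Lemma \ref{block} give
\[
\mathcal S\phi=\frac{\kappa_p}{(p-1)!}\sum_{\ell\in B}\pi_\ell\,(\pi_\ell\cdot\nabla)^{p-1}\phi .
\]
So the terms of $\mathcal E_B$ with $k<p-1$ contribute nothing to $\mathcal S\mathcal E_B$. The term $k=p-1$ contributes
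\[
\frac{\rho^{p-1}\kappa_p}{(p-1)!}\sum_{\ell\in B}\pi_\ell\,\h_{p-1}(U_B^T\pi_\ell/v;G).
\]
The remaining terms have total $L^2$ norm at most $C\rho^p\delta^{p/2}$, because $\eta_B$ is bounded and $\|U_B\|\le C\sqrt\delta$.

By \eqref{proj}, $|U_B^T\pi_\ell-U_\ell|\le CN^{-3}$. Using \eqref{frame} and \eqref{der}, we conclude that
\begin{equation}\label{score}
\nabla\log\mathcal L_t=\frac{\rho^p\kappa_p}{(p-1)!}\sum_\ell U_\ell\frac{(-\partial_{U_\ell})^{p-1}f}{f}+\mathrm{err},
\qquad\E|\mathrm{err}(Y_t)|^2\le C\rho^{2p}N\delta^p .
\end{equation}
Another application of \eqref{frame} gives
\begin{equation}\label{fisher}
\mathcal I_t\le C\rho^{2p}N\delta^{p-1}\le Ce^{-2pt}.
\end{equation}

\smallskip\noindent\emph{Step 2: replacing derivatives of $f$ by Hermite polynomials.}
For a unit vector $e$, put
\[
\iota(e)=\E(\partial_e\log\mathcal L_t)^2(Y_t),\qquad\mathsf H(y)=\h_{p-1}(e;y),\qquad\mathcal D_e=\frac{(-\partial_e)^{p-1}f}f-\mathsf H .
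\]
Let $\tilde f$ be the product of the standard Gaussian density along $e$ and the marginal of $f$ on $e^\perp$. The logarithmic Sobolev inequality on lines parallel to $e$ and Pinsker's inequality give $\|f-\tilde f\|_1\le\iota(e)^{1/2}$. By \eqref{der}, $\|\partial_e^p(f-\tilde f)\|_1\le C$.

We use the interpolation inequality $\|\phi^{(p-1)}\|_1\le C\|\phi\|_1^{1/p}\|\phi^{(p)}\|_1^{1-1/p}$ on $\R$ \cite{St}. Applied on each line, together with H\"older's inequality, it gives $\|\partial_e^{p-1}(f-\tilde f)\|_1\le C\iota(e)^{1/(2p)}$. Since $(-\partial_e)^{p-1}\tilde f=\mathsf H\tilde f$, we obtain
\[
\E|\mathcal D_e(Y_t)|\le\|\partial_e^{p-1}(f-\tilde f)\|_1+\|\mathsf H(f-\tilde f)\|_1\le C\iota(e)^{1/(2p)}+C\iota(e)^{1/4}.
\]
Also $\E\mathcal D_e(Y_t)^4\le C$. Hence, for each $\varepsilon>0$, we have $\E\mathcal D_e(Y_t)^2\le\varepsilon+C_\varepsilon\iota(e)$.

Take $e_\ell=U_\ell/|U_\ell|$, omitting zero rows. By \eqref{frame}, $\sum_\ell|U_\ell|^2\iota(e_\ell)=\mathcal I_t$, so
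\[
\sum_\ell|U_\ell|^{2(p-1)}\E\mathcal D_{e_\ell}(Y_t)^2\le C\varepsilon N\delta^{p-1}+C_\varepsilon\delta^{p-2}\mathcal I_t .
\]
Let $n\to\infty$ and then $\varepsilon\to0$. With \eqref{frame} and \eqref{score}, this proves
\begin{equation}\label{grad}
\E\big|\nabla\log\mathcal L_t-e^{-pt}\nabla Z\big|^2(Y_t)\to0\qquad\text{for each }t\ge0 .
\end{equation}

\smallskip\noindent\emph{Step 3: proof of (1).}
By \eqref{fisher} and the logarithmic Sobolev inequality, $\int\mathcal L_t\log\mathcal L_t\,d\gamma\le C$. So the densities $\mathcal L_t$ are uniformly integrable.

Put $\Theta=\log\mathcal L-Z$ and $\phi(x)=e^x/(1+e^x)$, so that $\phi'(x)^2\le e^x$. Let $\chi$ be $0$ on $(-\infty,-2M]$, $1$ on $[-M,\infty)$, and linear in between. The Gaussian Poincar\'e inequality gives
\[
\operatorname{Var}_\gamma\big(\chi(Z)\phi(\Theta)\big)\le\frac2{M^2}\int|\nabla Z|^2d\gamma+2e^{2M}\int|\nabla\Theta|^2\mathcal L\,d\gamma .
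\]
The last integral tends to $0$ by \eqref{grad}, and $\gamma(Z<-M)\le C/M^2$. As $M$ is arbitrary, $\operatorname{Var}_\gamma\phi(\Theta)\to0$.

Every subsequence thus has a further subsequence along which $e^\Theta$ converges in $\gamma$-probability to a constant in $[0,\infty]$. Since $\mathcal L=e^\Theta e^Z$ is uniformly integrable with mean $1$ and $Z\Rightarrow N(0,s^2)$, that constant is $e^{-s^2/2}$.

It follows that the limit law of $Z(Y)$ is $N(0,s^2)$ tilted by $e^{x-s^2/2}$, which is $N(s^2,s^2)$. Likewise $\frac12\int|\mathcal L-1|d\gamma$ tends to the total variation distance between these two normal laws, which is $\erf(s/\sqrt8)$.

\smallskip\noindent\emph{Step 4: proof of (2).}
By Lemma \ref{Z}(1) and uniform integrability of $\mathcal L_t$, we have $|\nabla Z(Y_t)|^2\to ps^2$ in probability. These variables are bounded in $L^2$, because
\[
|\nabla Z(Y_t)|^2\le C\sum_\ell\h_{p-1}(U_\ell;Y_t)^2
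\]
and each summand has $L^2$ norm at most $C\delta^{p-1}$. So \eqref{grad} gives $\mathcal I_t\to ps^2e^{-2pt}$.

The Otto--Villani inequality states that $W_2(Y,\gamma)\le\int_0^\infty\mathcal I_t^{1/2}dt$; see \cite[Lemma 2]{OV} and \cite[(11)]{Bo}. By \eqref{fisher} and dominated convergence, the right side tends to $s/\sqrt p$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec:coup}

\subsection{The lower bound}

Let $0<\tau<\infty$. Fix a coupling, and let $\Delta_n$ denote its error after subtracting constants $\beta_{n,k}$. Let $O$ be a matrix whose columns form an orthonormal basis of $\{(t_k)_{L<k\le K}:\sum t_k=0\}$. The vectors $\sqrt2\sum_kO_{ki}f_{2k}$ are the columns of a matrix $U$ for $E^-$. Put
\[
x=U^Ta=\sqrt2\,O^T(c_{2k}(a))_k,\qquad G=\sqrt2\,O^T(c^\infty_{2k})_k,\qquad y=\sqrt2\,\sigma^{-1}O^T(\beta_{n,k})_k .
\]
Then $G$ is standard Gaussian.

Take $S$ as in \eqref{seed}, independent of everything else. The map $O^T$ removes the terms $c_0$ in \eqref{lin}. By Lemma \ref{pert}(1), the remainders with $k>L$ have $\ell^2$ norm $o_P(1)$. Hence $u=x+S-G-y$ satisfies
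\begin{equation}\label{u}
|u|\le\sqrt2\,\sigma^{-1}\Delta_n+o_P(1).
\end{equation}

Suppose that $|y|\to\infty$ along a subsequence. The component of $x+S-G$ along $y$ is bounded in $L^2$, so $\Delta_n\to\infty$ in probability along that subsequence. We may therefore assume that $y$ is bounded.

By Propositions \ref{replace} and \ref{lan}, $Z(x+S)\Rightarrow N(s^2,s^2)$. By Lemma \ref{Z}, $Z(G)\Rightarrow N(0,s^2)$, and on each event $\{|u|\le M\}$ we have
\[
|Z(x+S)-Z(G)|=|\nabla Z(G)\cdot u|+o_P(1)\le\sqrt p\,s\,|u|+o_P(1).
\]
Let $(Z_1,Z_0,\Delta_\infty)$ be a joint subsequential limit of $(Z(x+S),Z(G),\Delta_n)$. By \eqref{u},
\begin{equation}\label{key}
|Z_1-Z_0|\le\sqrt{2p}\,s\,\sigma^{-1}\Delta_\infty,\qquad Z_1\sim N(s^2,s^2),\quad Z_0\sim N(0,s^2).
\end{equation}
Taking expectations gives $\E\Delta_\infty\ge\sigma s/\sqrt{2p}$.

For $\tau=0$ there is nothing to prove. For $\tau=\infty$, decrease $K$ to $\lfloor\tau'n^{(p-2)/(p-1)}\rfloor$, which can only decrease $\Delta_n$. For fixed $M$, \eqref{key} shows that $\PP(\Delta_\infty\le M)\to0$ as $\tau'\to\infty$. This proves (1).

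\subsection{The matching coupling}

Let $0<\tau<\infty$. Choose $U=(U^0,U^-)$ for $E^+$, where $U^-$ is a matrix for $E^-$, and split $U^Ta'=(Y^0,Y^-)$ accordingly. Let $Z^\pm$ be the polynomials and $P^\pm$ the projections attached to $E^\pm$. Regard $Z^-$ as a function of the second group of coordinates. Since $E^-\subset E^+$, we have $\int Z^+Z^-d\gamma=\int(Z^-)^2d\gamma$. By Lemma \ref{sum},
\[
\int(Z^+-Z^-)^2d\gamma=\frac{\kappa_p^2}{p!}\sum_{i,j}\big((P^+_{ij})^p-(P^-_{ij})^p\big)\to0 .
\]
Apply Proposition \ref{lan}(1) to both spaces. It shows that $(Y^0,Y^-)$ is within total variation distance $o(1)$ of $(G^0,Y^-)$, where $G^0$ is standard Gaussian and independent of $Y^-$.

By Proposition \ref{lan}(2), we can realize $Y^-=G^-+T$, with $G^-$ standard Gaussian and
\[
\E|T|^2\le s^2/p+o(1).
\]
Glue this coupling to the maximal couplings provided by the previous paragraph, by Proposition \ref{replace}, and by \eqref{gg}. We obtain a joint realization of $a$, $S$, $T$ and $b$ such that, with probability tending to $1$,
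\begin{equation}\label{diff}
c_m(a)-c_m^\infty=c_m(U^-T)-c_m(US)\qquad\text{for all }m\in\mathcal M .
\end{equation}

We have $c_m(U^-T)=0$ for $m\le2L$, and $\sum_{k\le K}c_{2k}(U^-T)^2=|T|^2/2$. The contribution of $S$ is negligible, since
\[
\sum_{k\le K}c_{2k}(US)^2\le|S|^2=o_P(1),\qquad K\,\E c_0(US)^2=K\Big(\frac\nu N+\frac1{N^2}\Big)\to0 .
\]
So the linear parts of $\xi$ and $\Xi$ in \eqref{lin} are at distance $\sigma|T|/\sqrt2+o_P(1)$.

Next, \eqref{diff} for $m\le2L$ and \eqref{tail} for $m>2L$ give $\|c(a)-c^\infty\|=o_P(1)$. By Lemma \ref{pert}(1), $|R_n(c(a))-R_\infty(c^\infty)|=o_P(1)$. Therefore
\[
\Delta_n=\sigma|T|/\sqrt2+o_P(1).
\]
Every subsequential limit satisfies $\E\Delta_\infty^2\le\sigma^2s^2/(2p)$. By (1), it also satisfies $\E\Delta_\infty\ge\sigma s/\sqrt{2p}$. It must then equal the constant $\sigma s/\sqrt{2p}$.

For $\tau=0$, use the couplings just constructed for $\tau'>0$, and let $\tau'\to0$ slowly with $n$. The last assertion of the theorem follows from (1), (2) and monotonicity of $\Delta_n$ in $K$. \qed

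\subsection{Proof of Remark \ref{raw}}\label{sec:raw}

We have $n^2(2-\lambda_k)-\Lambda_k=\xi_k-\Xi_k+\omega_{n,k}-\pi^2k^2$. Uniformly for $k=o(\sqrt n)$,
\[
\omega_{n,k}-\pi^2k^2=-(2\pi^2+o(1))\,k^2/n .
\]
The squares of these terms sum to $O(K^5/n^2)$, so Theorem \ref{main}(2) gives the coupling when $K=o(n^{2/5})$.

Conversely, it suffices to consider $K\sim\varepsilon n^{2/5}$. Let $t$ be a unit vector that takes opposite constant values on two adjacent intervals of length $\lfloor K/4\rfloor$ in $(K/2,K]$ and vanishes elsewhere. Then $\sum_kt_k(\omega_{n,k}-\pi^2k^2)$ tends to a nonzero constant. By \eqref{lin}, $\sum_kt_k(\xi_k-\Xi_k)$ is a centered variable bounded in $L^2$, plus $o_P(1)$. The sum of these two quantities cannot tend to $0$ in probability. \qed

\section{Proof of Theorem \ref{tv}}\label{sec:tv}

Realize $a_\ell=g(z_\ell)$ with $z$ standard Gaussian in $\R^N$. Put $W=\diag(g'(z_\ell)^2)$ and $\bar w=\E g'(z_0)^2>0$. Let $P_{\mathcal T}$ be the projection onto $\mathcal T$, and set
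\[
\Upsilon(z)=\|P_{\mathcal T}(W-\bar w\,\Id)P_{\mathcal T}\| .
\]
This function is Lipschitz, with a constant depending only on $g$. The matrix inside the norm is a sum of $N$ independent centered matrices of rank at most one. By \eqref{frame} and \eqref{smooth}, their norms and the norm of the sum of their expected squares are at most $C\delta$. The matrix Bernstein inequality \cite{Tr} gives $\PP(\Upsilon>t)\le2N\exp(-t^2/(C\delta(1+t)))$. Hence
\begin{equation}\label{ups}
\Upsilon=o_P(1)\qquad\text{whenever }\delta\log N\to0 .
\end{equation}

\subsection{A perturbation bound independent of dimension}

\begin{lemma}\label{transport}
Let $U$ be an $N\times d$ matrix with orthonormal columns, and let $\chi:\R^N\to[0,1]$ be $M$-Lipschitz. Let $\Phi^0,\Phi^1$ be $\R^d$-valued $C^2$ functions of $a$, defined near $g(\operatorname{supp}\chi)$. Put $h=\Phi^1-\Phi^0$ and $\Phi^t=\Phi^0+th$. Suppose that for all $z\in\operatorname{supp}\chi$, $t\in[0,1]$ and $x\in\R^N$,
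\begin{gather*}
\|D\Phi^t\|\le M,\qquad\|(D\Phi^tWU)^{-1}\|\le M,\qquad\|D^2\Phi^t[x,\cdot]\|_{\HS}\le M|x|,\\
|h|+\|Dh\|_{\HS}\le\varepsilon .
\end{gather*}
Then, for all measurable $\varphi$ with $|\varphi|\le1$,
\[
\big|\E\,\chi(z)\big(\varphi(\Phi^1(a))-\varphi(\Phi^0(a))\big)\big|\le C(M,g)\,\varepsilon .
\]
\end{lemma}

\begin{proof}
It is enough to treat smooth compactly supported $\varphi$. Put $\theta=(D\Phi^tWU)^{-1}h$ and $u=\chi\,\diag(g'(z_\ell))\,U\theta$. The derivative of $z\mapsto\Phi^t(g(z))$ along $u$ is $\chi h$. Gaussian integration by parts gives
\[
\frac d{dt}\E[\chi\,\varphi(\Phi^t)]=\E\big[\varphi(\Phi^t)(z\cdot u-\dv u)\big].
\]
We also have the standard bound $\E(z\cdot u-\dv u)^2\le\E|u|^2+\E\|D_zu\|_{\HS}^2$.

Clearly $|\theta|\le M\varepsilon$. Differentiating the identity $D\Phi^tWU\theta=h$ in $z$ gives
\[
D\Phi^tWU\,D_z\theta=\big(Dh-D^2\Phi^t[WU\theta,\cdot]\big)\diag(g')-D\Phi^t\diag\big(2g'g''(z_\ell)(U\theta)_\ell\big).
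\]
Each term on the right has Hilbert--Schmidt norm at most $C\varepsilon$. So $\|D_z\theta\|_{\HS}\le C\varepsilon$, and the product rule gives $|u|+\|D_zu\|_{\HS}\le C\varepsilon$. Now integrate over $t$.
\end{proof}

Let $U$ be a matrix for $E^\pm$. Apply the lemma with $\Phi^0=U^Ta$, a constant $h=y$, and $\chi=(1-2\Upsilon/\bar w)_+$. By \eqref{ups},
\[
\TV(U^Ta,U^Ta+y)\le C|y|+o(1)
\]
uniformly in $y$. Averaging over $y=S$ and using Propositions \ref{replace} and \ref{lan}, we get
\begin{equation}\label{lintv}
\TV(U^Ta,\gamma)\to\erf(s/\sqrt8)\qquad\text{for }E=E^\pm .
\end{equation}

\subsection{Truncating the remainder}

We compare \eqref{lin} with the vectors
\[
\xi^L_k=\sigma\big(c_{2k}(a)-c_0(a)\big)+R_{L,k}(c(a)),\qquad\Xi^L_k=\sigma(c^\infty_{2k}-c^\infty_0)+R_{L,k}(c^\infty).
\]
The remainder $R_L$ is that of the $L\times L$ matrix $A_L$. It depends only on $c_0,\dots,c_{2L}$, and $R_{L,k}=0$ for $k>L$.

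\begin{proposition}\label{trunc}
Let $n,K,L\to\infty$ in any way such that $\delta\log N\to0$. Then
\[
\TV\big((\xi_k)_{k\le K},(\xi^L_k)_{k\le K}\big)\to0,\qquad\TV\big((\Xi_k)_{k\le K},(\Xi^L_k)_{k\le K}\big)\to0 .
\]
\end{proposition}

\begin{proof}
Let $U$ have the orthonormal columns $f_0,\sqrt2f_2,\dots,\sqrt2f_{2K}$. Put
\[
r_n=\sqrt2\,\sigma^{-1}(0,R_{n,1},R_{n,2},\dots)\in\ell^2 ,
\]
and let $Q_K$ be the projection onto the coordinates $0,\dots,K$. Define
\[
\Phi^0(a)=U^Ta+Q_Kr_L(c(a)),\qquad\Phi^1(a)=U^Ta+Q_Kr_n(c(a)).
\]
The map $y\mapsto(\sigma(y_k/\sqrt2-y_0))_{1\le k\le K}$ sends $\Phi^0$ to $\xi^L$ and $\Phi^1$ to $\xi$. For the first assertion it thus suffices to show that $\TV(\Phi^0(a),\Phi^1(a))\to0$.

\smallskip\noindent\emph{Step 1: nondegeneracy.}
Define $J:\ell^2\to\mathcal B$ by $(J\theta)_0=\theta_0$, $(J\theta)_{2k}=\theta_k/\sqrt2$ for $k\ge1$, and $(J\theta)_m=0$ for odd $m$. By Lemma \ref{pert}(2), $Dr_\infty(c)J$ is a Hilbert--Schmidt operator that depends analytically on $c$. Call $c$ \emph{regular} if $\Id+Dr_\infty(c)J$ is invertible. Equivalently, the analytic function $\det_2(\Id+Dr_\infty(c)J)$ does not vanish at $c$.

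We claim that $c^\infty$ is almost surely regular. Condition on $(c^\infty_m)_{m>j}$. As a function of the other coordinates, the determinant vanishes either identically or on a null set. So, up to a null set, regularity depends only on $(c^\infty_m)_{m>j}$. This holds for every $j$, and the zero--one law applies. First-order perturbation theory gives $Dr_\infty(0)=0$. Hence a ball around $0$ consists of regular points. That ball has positive probability, which proves the claim.

\smallskip\noindent\emph{Step 2: a local estimate.}
Fix a regular point $c^*$ and a small $\varrho>0$. Suppose that $\|c(a)-c^*\|\le\varrho$ and $\Upsilon(z)\le\varrho$. For $\theta\in\R^{K+1}$ we have
\[
\|c(WU\theta)-\bar wJ\theta\|\le C(\varrho+K^{-1/5})|\theta| .
\]
For the coordinates $m\le2K$, this follows from \eqref{gram} and the definition of $\Upsilon$. For $m>2K$, it follows from the weight in the norm of $\mathcal B$. Lemma \ref{pert}(2) now gives, in operator norm,
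\[
D\Phi^tWU=\bar w\big(\Id+Q_KDr_\infty(c^*)JQ_K\big)+O(\varrho)+o(1).
\]
Since $Dr_\infty(c^*)J$ is compact, its truncations converge to it in norm. So $D\Phi^tWU$ has a bounded inverse, provided that $\varrho=\varrho(c^*)$ is small enough and $n$ is large.

The other hypotheses of Lemma \ref{transport} follow from Lemma \ref{pert}, from $\sum\epsilon_k^2<\infty$, and from $\|c(x)\|\le|x|$. They hold with $M$ independent of $n$ and with $\varepsilon\to0$.

\smallskip\noindent\emph{Step 3: patching.}
Fix $\varepsilon'>0$. By Step 1 and separability, there are finitely many balls as in Step 2, with radii $\varrho_i$, such that $c^\infty$ lies in one of the concentric balls of half the radius with probability at least $1-\varepsilon'$. Choose Lipschitz functions $\psi_i\ge0$ supported in the full balls, with $\sum\psi_i\le1$ everywhere and $\sum\psi_i=1$ on the half balls. Put
\[
\chi_i(z)=\psi_i(c(g(z)))\,(1-\Upsilon(z)/\varrho_i)_+ .
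\]
By \eqref{ups} and $c(a)\Rightarrow c^\infty$, we have $\liminf\E\sum_i\chi_i\ge1-\varepsilon'$. Applying Lemma \ref{transport} to each $\chi_i$ gives $\limsup\TV(\Phi^0(a),\Phi^1(a))\le\varepsilon'$. This proves the first assertion.

For fixed $K$ and $L$, Lemma \ref{pert}(1) shows that $(\xi_k)_{k\le K}\Rightarrow(\Xi_k)_{k\le K}$ and $(\xi^L_k)_{k\le K}\Rightarrow(\Xi^L_k)_{k\le K}$ as $n\to\infty$. Total variation distance is lower semicontinuous under weak convergence. The second assertion therefore follows from the first, applied with $n$ growing sufficiently fast in terms of $K$ and $L$.
\end{proof}

\subsection{Completing the proof}

Let $0<\tau<\infty$ and $L=\lfloor\sqrt K\rfloor$. Write $(\xi^L_k)_{k\le K}=F(a)$. The map $F$ depends only on the coefficients $c_m$ with $m\in\mathcal M$. By Proposition \ref{trunc} and \eqref{gg},
\[
\TV\big((\xi_k)_{k\le K},(\Xi_k)_{k\le K}\big)=\TV(F(a),F(z))+o(1).
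\]
Now $F(x)$ is a function of $P^+x$. It also determines $P^-x$, because
\[
\sum_{L<k\le K}t_kF_k(x)=\sigma\sum_{L<k\le K}t_kc_{2k}(x)\qquad\text{whenever }\sum_kt_k=0 .
\]
Hence
\[
\TV(P^-a,P^-z)\le\TV(F(a),F(z))\le\TV(P^+a,P^+z).
\]
By \eqref{lintv}, both bounds tend to $\erf(s/\sqrt8)$. The cases $\tau=0$ and $\tau=\infty$ follow because the distance is nondecreasing in $K$. \qed

\appendix

\section{Perturbation estimates}\label{app:pert}

We prove Lemma \ref{pert}. Let $c$ be real or complex with $\|c\|\le M$. Then $|V(c)_{jl}|\le CM(j+l)^{1/5}$.

\smallskip\noindent\emph{Large indices.}
The identity $\omega_{n,j}-\omega_{n,k}=4n^2\sin\frac{\pi(j-k)}{2N}\sin\frac{\pi(j+k)}{2N}$ gives an absolute constant $\alpha>0$ such that
\[
|\omega_{n,j}-\omega_{n,k}|\ge2\alpha|j^2-k^2|\qquad(j\le n,\ k\le n/2).
\]
Fix $k\le n/2$, and let $|\zeta-\omega_{n,k}|\le\alpha k$. For $j,l\ne k$ put
\[
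d_j=|j^2-k^2|^{-1/2},\quad u_j=d_jV_{jk},\quad\tilde V_{jl}=d_jV_{jl}d_l,\quad\Omega=\diag\big(d_j^2(\omega_{n,j}-\zeta)\big).
\]
Then $\|\Omega^{-1}\|\le1/\alpha$. Since
\[
\sum_{j\ne k}(j+k)^{2/5}d_j^2=\sum_{j\ne k}\frac{(j+k)^{-3/5}}{|j-k|}\le C\epsilon_k
\]
and $j+l\le(j+k)(l+k)$, we have $|u|^2\le CM^2\epsilon_k$ and $\|\tilde V\|_{\HS}\le CM\epsilon_k$.

For $k\ge k_0(M)$, the operator $\Omega+\sigma_n\tilde V$ therefore has a bounded inverse. By the Schur complement formula, $\zeta$ is an eigenvalue of $A_n(c)$ if and only if
\[
\zeta=\omega_{n,k}+\sigma_nV_{kk}-\sigma_n^2\,u^T(\Omega+\sigma_n\tilde V)^{-1}u .
\]
The last term is holomorphic in $(\zeta,c)$ and bounded by $CM^2\epsilon_k$. Also $|V_{kk}|\le CMk^{1/5}$. After increasing $k_0$, Rouch\'e's theorem gives exactly one solution in the disc. It lies in the interior and is holomorphic in $c$.

If $c$ is real, no eigenvalue of $A_n(tc)$ crosses $\omega_{n,k}\pm\alpha k$ as $t$ goes from $0$ to $1$. The solution is thus $\mu_{n,k}(c)$. Finally, $V_{kk}=c_{2k}-c_0$ and $|\sigma_n-\sigma|k^{1/5}\le C\epsilon_k$. So $R_{n,k}$ is holomorphic and bounded by $C\epsilon_k$ on $\{\|c\|<M\}$ for $k\ge k_0$.

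\smallskip\noindent\emph{Fixed indices.}
On $\ell^2$, let $\Gamma_n=\diag\big((\omega_{n,j}+\lambda)^{-1/2}1_{j\le n}\big)$. We have $\omega_{n,j}\ge j^2$ for $j\le n$, and $\sum_{j,l}(j+l)^{2/5}j^{-2}l^{-2}<\infty$. So we can choose $\lambda=\lambda(M)$ such that $\|\sigma_n\Gamma_nV(c)\Gamma_n\|_{\HS}\le1/2$ for all $n\le\infty$. This justifies the form sum, and the resolvent extended by zero is
\[
(A_n(c)+\lambda)^{-1}=\Gamma_n\big(\Id+\sigma_n\Gamma_nV(c)\Gamma_n\big)^{-1}\Gamma_n .
\]
These compact operators are holomorphic and uniformly Lipschitz in $c$. By dominated convergence they converge in norm as $n\to\infty$, uniformly for $\|c\|\le M$.

For real $c$, the min--max principle shows that $\mu_{n,k}+\lambda$ lies between $\frac12(\omega_{n,k}+\lambda)$ and $\frac32(\omega_{n,k}+\lambda)$. It also shows that each $\mu_{n,k}$ converges uniformly to the uniformly continuous function $\mu_{\infty,k}$. Together with the bound for large indices, this proves (1).

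For real $c$, the matrix $V(c)$ represents multiplication by $q'$ in the sine basis, where
\[
q(x)=-c_0x-2\sum_{m\ge1}\frac{c_m\sin(\pi mx)}{\pi m}\in L^2[0,1].
\]
If $\psi$ is an eigenfunction of $A_\infty(c)$, then $(\psi,\psi'-\sigma q\psi)$ solves a first-order linear system with integrable coefficients \cite{SS}. Since $\psi(0)=0$, uniqueness for this system shows that every eigenvalue is simple.

Given $c^*$, take $M>\|c^*\|+1$, and draw small disjoint circles around the first $k_0$ eigenvalues of $(A_\infty(c^*)+\lambda)^{-1}$. For large $n$ and complex $c$ near $c^*$, the corresponding Riesz projections have rank one and are holomorphic in $c$. This gives bounded holomorphic extensions of $R_{n,k}$ for $k\le k_0$.

Cauchy's estimates yield the derivative bounds in (2). On a smaller real ball, the uniform convergence of $R_{n,k}$ and the bound on second derivatives give uniform convergence of $DR_{n,k}$ for each $k$. Dominated convergence in $k$ completes the proof. \qed

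\section{Sums of powers of the projection}\label{app:sum}

We prove Lemma \ref{sum}. Let $\bar P$ be the projection onto $\operatorname{span}\{f_0,f_2,\dots,f_{2K}\}$. Then
\[
\bar P_{ij}=\frac{\mathsf D(i-j)+\mathsf D(i+j)}{2N},\qquad\mathsf D(m)=\sum_{|k|\le K}e^{2\pi\sqrt{-1}\,km/N}.
\]
Expand $\sum_{i,j}\bar P_{ij}^p$ by the binomial theorem. For $pK<N$, the two pure terms add up to
\[
\frac{2N^2}{(2N)^p}\,\#\Big\{k\in([-K,K]\cap\mathbb Z)^p:\sum_ik_i=0\Big\}\sim\frac{K^{p-1}}{N^{p-2}}\int_\R\Big(\frac{\sin\pi x}{\pi x}\Big)^pdx .
\]
Here we used that the integral is the density at $0$ of a sum of $p$ independent uniform variables on $[-\frac12,\frac12]$.

The map $(i,j)\mapsto(i-j,i+j)$ is at most two-to-one modulo $N$, and $\sum_{m\bmod N}|\mathsf D(m)|^l\le CNK^{l-1}\log K$ for $1\le l\le p$. The mixed terms are thus $O(N^{2-p}K^{p-2}\log^2K)=o(1)$.

For $E=E^\pm$, the difference $P-\bar P$ is, up to sign, a projection of rank at most $L+2$. All entries of $P$ and $\bar P$ are $O(\delta)$, so
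\[
\Big|\sum_{i,j}(P_{ij}^p-\bar P_{ij}^p)\Big|\le C\delta^{p-2}\|P-\bar P\|_{\HS}\big(\|P\|_{\HS}+\|\bar P\|_{\HS}\big)\le CN\delta^{p-1}\sqrt{L/K}\to0 .
\]
Comparing with \eqref{s} proves the lemma. \qed

\end{document}
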